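# Time-varying coefficients in Cox regression models with unknown frailty: minimax rates and variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unobserved heterogeneity can make a constant effect on the hazard look time-varying, and it can hide real time variation. We determine how accurately the two can be separated in a sparse Cox model in which every coefficient may vary with time. The frailty is independent of the covariates. Its distribution is unknown, except that it has a bounded mean and is not concentrated near zero. We assume that the covariates are bounded, nondegenerate and time-independent, that the coefficients and the log baseline hazard have two bounded derivatives, and that one continuous covariate has a nonzero effect at time zero. When that effect and the total effect are of order $b\in[n^{-1/4},1]$ and the number $p$ of covariates is bounded, the minimax $L_2$ rate is $b(nb^4)^{-2/5}$. Thus the frailty does not change the rate $n^{-2/5}$ for effects of fixed size, while effects of order $n^{-1/4}$ cannot be separated from it. For increasing $p$, under a sparsity condition, our upper and lower bounds differ by at most a factor of order $(\log 2p)^{2/5}$. Under a minimum signal condition, we also identify the zero, constant and time-varying coefficients consistently. We use a minimum distance estimator and do not claim that it can be computed efficiently.

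*Keywords:* Cox regression model, time-varying coefficients, frailty, mixed proportional hazards, high-dimensional data, minimax rate, structure identification

## 1. Introduction

Cox regression models with time-varying coefficients are used to find out which covariates affect survival and how their effects change during follow-up. See Cai and Sun [4] and Tian et al. [21] for estimation, and Yan and Huang [25] for penalized selection. Honda and Härdle [9] derived $L_2$ rates and sparsity for group SCAD-type and adaptive group Lasso estimators, and explained how to tell constant coefficients from varying ones. Honda and Yabe [10] treated much larger numbers of covariates.

These results require all the heterogeneity in the hazard to be explained by the recorded covariates. Suppose instead that the hazard given the covariates $\boldsymbol X$ and an unobserved frailty $V\ge0$ is

$$V\exp\{a(t)+\boldsymbol g^\top(t)\boldsymbol X\}.\tag{1}$$

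Frail subjects fail first, so observable hazard ratios change with time even when $\boldsymbol g$ is constant (Vaupel et al. [23]). This is a standard objection to interpreting an estimated coefficient function. See Hernán [7], Aalen et al. [1], Balan and Putter [2], and Bifenzi and Jacqmin-Gadda [3]. We ask whether $\boldsymbol g$ can still be estimated when the distribution of $V$ is unknown, and at what rate.

Much is known for constant coefficients. Elbers and Ridder [5] proved identifiability when $V$ has a finite mean, and Ridder [18] described the ambiguity of scale that remains otherwise. Ishwaran [13] obtained lower bounds for Weibull mixtures, and Horowitz [11] obtained rates arbitrarily close to $n^{-2/5}$ under a third moment condition. Ridder and Woutersen [19] showed that a finite positive baseline hazard at the origin also fixes the scale, and we use that idea. Kosorok et al. [14] treated parametric frailty families.

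Less is known for varying coefficients. McCall [16] showed that a binary covariate does not identify (1) and that an unbounded covariate does. Tang et al. [20] studied sieve estimators in a differential equation model with an unknown link and varying coefficients. They require a continuous covariate whose coefficient is known to be constant, and they fix the common scale by a normalization. To our knowledge, no convergence rate is available for (1) when the frailty distribution is unknown and all the coefficients may vary, even for $p=1$.

Our starting point is the pair of models in [9]. In one of them the coefficients depend on time, and in the other they depend on an index variable $U(t)$. The observable hazard under (1) has a term of each kind:

$$\exp\{a(t)+\boldsymbol g^\top(t)\boldsymbol X+\phi(U(t))\},\qquad U(t)=\log\int_0^t e^{a(r)+\boldsymbol g^\top(r)\boldsymbol X}dr,\tag{2}$$

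where $\phi$ is determined by the frailty distribution. Here the index is unobserved and is a function of $(t,\boldsymbol X)$, so the norm equivalences used in [9] are not available.

We replace them with a stability inequality. Differentiating the logarithm of (2) twice in one continuous covariate removes $a(t)+\boldsymbol g^\top(t)\boldsymbol X$ and leaves a first order differential equation for $\phi'$. Both coefficients of this equation are nonnegative because $U(t)$ is convex in the covariate. A maximum principle then prevents errors from growing with time, and the smoothness of $a$ at the origin supplies the initial value.

The continuous covariate must have a nonzero effect at time zero, but that effect may vanish or change sign later. Under the assumptions of section 2, we obtain the exact minimax rate for bounded $p$ and nearly matching bounds for sparse models with increasing $p$. Unlike [9], we do not allow time-dependent covariates.

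The assumptions and the estimator are described in section 2, and the main theorems are stated in section 3. In section 4 we derive them from four propositions. Section 5 shows that neither the continuous covariate nor the smoothness of $a$ can simply be dropped. The lemmas and propositions are proved in section 6.

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|f\|_{C^k}=\sum_{j\le k}\sup|f^{(j)}|$. Generic constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $C_0$ and $I$ below unless otherwise indicated.

## 2. Assumptions and estimators

Let $T$ be a failure time and $T^c$ a censoring time. The study period is $[0,1]$. Put

$$N(t)=\mathbf I(T\le \min\{t,T^c\}),\qquad Z(t)=\mathbf I(\min\{T,T^c\}\ge t).$$

We observe $n$ i.i.d. copies $(N_i,Z_i,\boldsymbol X_i)$ of $(N,Z,\boldsymbol X)$, where $\boldsymbol X=(X_1,\boldsymbol X_{-1})\in\mathbb R^p$. We fix a constant $C_0\ge4$ and a nonempty open interval $I\subset[-1,1]$. The numbers $p$, $s$ and $b$ may depend on $n$.

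**Assumption A:** The hazard of $T$ given $(\boldsymbol X,V)$ is (1), and $V$ is independent of $\boldsymbol X$. Given $\boldsymbol X$, the times $T$ and $T^c$ are independent, and $\mathsf P(T^c\ge1\mid\boldsymbol X)\ge1/C_0$.

**Assumption X:**

(i) $\boldsymbol X\in[-1,1]^p$, and for all $\beta\in\mathbb R^p$ we have $\mathrm{Var}(\beta^\top\boldsymbol X)\ge|\beta|^2/C_0$ and $\mathsf E(\beta^\top\boldsymbol X)^4\le C_0|\beta|^4$.

(ii) The conditional distribution of $X_1$ given $\boldsymbol X_{-1}$ dominates $C_0^{-1}$ times the Lebesgue measure on $I$.

The other covariates may be discrete. No smoothness is imposed on the unknown covariate and censoring distributions.

**Assumption F:** The distribution $F$ of $V$ satisfies $\mathsf EV\le C_0$ and $\mathsf P(V\ge1/C_0)\ge1/C_0$.

This allows discrete frailties, infinite variance, and a cured fraction $\mathsf P(V=0)>0$.

**Assumption G:** $\|a\|_{C^2}\le C_0$, $\ \sum_{j=1}^p\|g_j\|_{C^2}\le C_0b$, and $|g_1(0)|\ge b$.

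For $b=1$, the second condition is essentially Assumption G of [9]. Smaller values of $b$ describe weak effects.

**Assumption S:** At most $s$ of the functions $g_j$ are nonzero, where $1\le s\le p$.

**Assumption R:** $n^{-1/4}\le b\le1$ and $s^2\log(2p)\le nb^2$.

Let $\Theta$ be the set of $\theta=(a,\boldsymbol g,F)$ satisfying Assumptions F, G and S, and let $\theta_0$ be the true value. With $L(u)=\mathsf Ee^{-uV}$, define

$$\lambda(t|x)=e^{a(t)+\boldsymbol g^\top(t)x},\qquad \Lambda(t|x)=\int_0^t\lambda(r|x)dr,\qquad w(t,x)=\log\Lambda(t|x),$$

$$H(t|x)=-\log L(\Lambda(t|x)),\qquad h(t|x)=\partial_tH(t|x)=\lambda(t|x)e^{\phi(w(t,x))}.$$

Here $\phi(v)=\log\{-L'(e^v)/L(e^v)\}$ for $v\le2C_0$, which covers the range of $w$. The function $h$ is the hazard given $\boldsymbol X=x$. We write $h_\theta,H_\theta$ when necessary, and $h_0,H_0,\boldsymbol g_0$ for the true functions. We use the norms

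$$\|\boldsymbol g\|_{L_2}^2=\int_0^1|\boldsymbol g(t)|^2dt,\qquad \|f\|^2=\mathsf E\int_0^1f^2(t,\boldsymbol X)dt,$$

and the empirical version $\|\cdot\|_n$ of $\|\cdot\|$. Our rates are

$$r_n=s^{3/10}b^{1/5}n^{-2/5}+\Big\{\frac{s\log(ep/s)}n\Big\}^{1/2},\qquad q_n=b(nb^4)^{-2/5}.\tag{3}$$

The estimator uses $C_0,I,b$ and $s$, and is constructed in three steps.

First we estimate the observable hazard. Put $\epsilon_n=r_n+n^{-2/5}$, and let $\mathcal N\subset\Theta$ be a smallest $\epsilon_n$-net for the distance

$$\|a-\tilde a\|_{L_2}+\|\boldsymbol g-\tilde{\boldsymbol g}\|_{L_2}+\sup_{-\log n\le v\le2C_0}|\phi(v)-\tilde\phi(v)|.\tag{4}$$

The pilot estimator $\bar h$ minimizes

$$\frac1n\sum_{i=1}^n\Big\{\int_0^1Z_i(t)h^2(t|\boldsymbol X_i)dt-2\int_0^1h(t|\boldsymbol X_i)dN_i(t)\Big\}\tag{5}$$

over $\{h_\theta:\theta\in\mathcal N\}$.

Next we estimate averages of $H_0$, which can be done more accurately. Let $\mathcal U$ be the convex symmetric class of functions

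$$u(x)=c^\top x+\int_{|\beta|_1\le C_0}e^{\beta^\top x}m(d\beta),\qquad |c|_1+\|m\|_{TV}\le1,$$

where $m$ is a signed measure. For a finite signed measure $\nu$ on $[-1,1]^p$, set

$$\|\nu\|_*=\sup_{u\in\mathcal U,\ R\ge0}(1+R)^{-2}\Big|\int e^{\mathrm iRu}d\nu\Big|.$$

Let $\mu$ be the product of the Lebesgue measure on $I$ and the distribution of $\boldsymbol X_{-1}$. Define $\mu_n$ in the same way with the empirical distribution of $\boldsymbol X_{-1}$. With $C_\omega=C_0^2\exp(C_0e^{2C_0})$, let $\omega(t)$ be the minimizer of smallest Euclidean norm of

$$\Big\|\frac1n\sum_{i=1}^nZ_i(t)\omega_i\delta_{\boldsymbol X_i}-\mu_n\Big\|_*,\qquad\omega\in[0,C_\omega]^n,\tag{6}$$

where $\delta_x$ is the point mass at $x$. These are minimax balancing weights of the kind used by Hirshberg and Wager [8]. They depend only on the covariates and the current risk set, so they are predictable. We estimate the measure $H_0(t|\cdot)\mu$ by

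$$\mathbb H_t=\frac1n\sum_{i=1}^n\delta_{\boldsymbol X_i}\int_0^t\omega_i(r)dN_i(r).$$

Finally we fit the model to both estimators. Define

$$\eta_n=\Big\{\frac{\log(2p)}{nb^4}\Big\}^{1/5},\qquad\psi_\eta(t)=b^2\eta^{9/4}\max\{t,\eta\}^{3/4},$$

$$\Delta_n(\theta)=\sup_{0<t\le1}\frac{\|H_\theta(t|\cdot)\mu_n-\mathbb H_t\|_*}{\psi_{\eta_n}(t)},\qquad Q_n(\theta)=\|h_\theta-\bar h\|_n+b\eta_n^2\Delta_n(\theta).$$

Our estimator $\hat\theta=(\hat a,\hat{\boldsymbol g},\hat F)\in\Theta$ is any measurable choice with $Q_n(\hat\theta)\le\inf_\Theta Q_n+n^{-1}$.

## 3. Main theorems

Theorems 1 and 2 give upper and lower bounds on the risk. Theorem 3 deals with selection.

**Theorem 1.** *Suppose that Assumptions A, X and R hold. Then*

$$\sup_{\theta_0\in\Theta}\mathsf E\|\hat{\boldsymbol g}-\boldsymbol g_0\|_{L_2}\lesssim r_n+\{\log(2p)\}^{2/5}q_n.$$

Fix any distribution of $(\boldsymbol X,T^c)$ allowed by Assumptions A and X. Let $\mathcal R_n$ be the infimum of the maximal risk in Theorem 1 over all estimators, including those which use this distribution.

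**Theorem 2.** *Suppose that Assumptions A, X and R hold.*

(i) *We have $\mathcal R_n\gtrsim q_n$.*

(ii) *If $s\ge2$, then $\mathcal R_n\gtrsim r_n$. This remains true if it is known that $V\equiv1$.*

Comparing the terms in (3) gives the following.

**Corollary 1.** *Suppose that Assumptions A, X and R hold.*

(i) *If $p$ is bounded, then $\mathcal R_n\asymp b(nb^4)^{-2/5}$.*

(ii) *If $b=1$, $s\ge2$ and $s^{-3/4}\log(2p)$ is bounded, then $\mathcal R_n\asymp r_n$. The minimax rate is then the same as when it is known that there is no frailty.*

*The constants also depend on the bounds assumed in* (i) *and* (ii).

**Remark 1.** The oracle rate in [9], for the model without frailty, is $(s/n)^{2/5}$ with the best number of spline functions. For $b=1$ the first term of $r_n$ is no larger. The term added by the frailty in Theorem 1 does not involve $s$.

To identify the structure of the model, write $f^\circ=f-\int_0^1f$ and define

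$$S=\{j:g_{0j}\ne0\},\qquad S^\circ=\{j:g_{0j}^\circ\ne0\}.$$

Thus $S^\circ$ indexes the coefficients which really vary with time. For a threshold $\tau_n$, put

$$\hat S=\{j:\|\hat g_j\|_{L_2}>\tau_n\},\qquad\hat S^\circ=\{j:\|\hat g_j^\circ\|_{L_2}>\tau_n\}.$$

**Theorem 3.** *Suppose that the assumptions of Theorem 1 hold, that $\theta_0\in\Theta$, and that $\tau_n/[r_n+\{\log(2p)\}^{2/5}q_n]\to\infty$.*

(i) *If $\min_{j\in S}\|g_{0j}\|_{L_2}\ge2\tau_n$, then $\mathsf P(\hat S=S)\to1$. If $s$ is also bounded, the estimator recomputed from the covariates in $\hat S$ has $L_2$ error $O_p(q_n)$.*

(ii) *If $\min_{j\in S^\circ}\|g^\circ_{0j}\|_{L_2}\ge2\tau_n$, then $\mathsf P(\hat S^\circ=S^\circ)\to1$.*

**Remark 2.** Let $p$ be bounded. If $nb^4\to\infty$, Theorem 3 (ii) distinguishes constant coefficients from those with $\|g_j^\circ\|_{L_2}\asymp b$, uniformly over Assumption F. This fails at $b=n^{-1/4}$. In that case the proof of Theorem 2 (i) gives a constant coefficient and a coefficient changing by a fixed percentage which cannot be distinguished consistently.

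**Remark 3.** We do not know whether the factor $\{\log(2p)\}^{2/5}$ is necessary when $s$ is bounded and $p\to\infty$. Our constants are large and the minimization of $Q_n$ is not a convex problem. A practical estimator with the same rate remains to be found.

## 4. Proofs of Theorems 1-3

We state Lemmas 1-4 and Propositions 1-4 and then prove the theorems. Assumptions A, X and R are in force. Proposition 4 uses only Assumption A, $|X_1|\le1$ and $b\le1$.

**Lemma 1.** *For $\theta\in\Theta$, the function $\phi$ extends to $\mathbb R$ so that $\sup|\phi^{(j)}|\le C(j)$ for all $j\ge0$. The increasing bijection $G(u)=\int_0^ue^{\phi(\log r)}dr$ of $[0,\infty)$ satisfies $H=G(\Lambda)$. If $\tilde G$ corresponds to another element of $\Theta$ and $K$ is $\tilde G^{-1}$ or $\tilde G^{-1}\circ G$, then $v\mapsto\log K'(e^v)$ and its derivatives obey bounds of the same kind.*

It follows that $\lambda$, $h$, $\Lambda/t$ and $H/t$ are bounded above and away from zero. For $K$ as in the lemma or $K=G$, every derivative of $u\mapsto K(tu)/t$ is bounded on compact subsets of $(0,\infty)$, uniformly in $t$.

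**Lemma 2.** *Let $d$ be fixed, and let $u_1,\dots,u_d\in C\,\mathcal U$ take their joint values in a fixed compact box. If $\|\Psi\|_{C^{d+3}}\le D$ on a fixed neighborhood of the box, then*

$$\Big|\int\Psi(u_1,\dots,u_d)d\nu\Big|\le\|\Psi(u_1,\dots,u_d)\nu\|_*\lesssim D\|\nu\|_*.$$

*In particular, $\|h_\theta(t|\cdot)\nu\|_*\lesssim\|\nu\|_*$ and $\|H_\theta(t|\cdot)\nu\|_*\lesssim t\|\nu\|_*$ for $\theta\in\Theta$.*

**Lemma 3.** *Let $x_1,\dots,x_m\in[-1,1]^p$ be fixed and let $\varepsilon_1,\dots,\varepsilon_m$ be independent symmetric signs. If each $c_k$ is a function of $\varepsilon_1,\dots,\varepsilon_{k-1}$ with $|c_k|\le1$, then*

$$\mathsf E\Big\|\sum_{k=1}^m\varepsilon_kc_k\delta_{x_k}\Big\|_*^2\lesssim m\log(2p).$$

**Lemma 4.** *Suppose that $|f^{(j)}|\le C(j)$ for all $j\ge0$ on an interval $J$. Fix $k$ and $\epsilon\in(0,1)$. The following hold with constants depending on $k$, $\epsilon$ and the $C(j)$.*

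(i) *If $J$ has length one and $|\int\vartheta f|\le D\|\vartheta\|_{C^k}$ for all $\vartheta\in C_c^\infty(J)$, then $\sup_J|f|\lesssim D^{1-\epsilon}$.*

(ii) *If $J$ has length at least one, then $\sup_J(|f'|+|f''|)\lesssim(\sup_J|f|)^{1-\epsilon}$.*

The next two propositions control the two terms of $Q_n$, uniformly in $\theta_0\in\Theta$.

**Proposition 1.** *We have $\mathsf E\|\bar h-h_0\|_n\lesssim\epsilon_n$. There is a random variable $\xi_n\ge0$ with $\mathsf E\xi_n\lesssim\epsilon_n$ such that $\|h_\theta-h_0\|\lesssim\|h_\theta-h_0\|_n+\xi_n$ for all $\theta\in\Theta$.*

**Proposition 2.** *If $\eta_n\le1$, then $\mathsf E\|\mu_n-\mu\|_*\lesssim b^2\eta_n^{5/2}$ and $\mathsf E\Delta_n(\theta_0)\lesssim1$.*

The main step is the following deterministic inequality. It does not require the two parameters to be close.

**Proposition 3.** *Let $\theta,\tilde\theta\in\Theta$ and $\eta>0$. If*

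$$\|\{\tilde H(t|\cdot)-H(t|\cdot)\}\mu\|_*\le\psi_\eta(t),\qquad0<t\le1,\tag{7}$$

*then $\|\tilde{\boldsymbol g}-\boldsymbol g\|_{L_2}\lesssim\|\tilde h-h\|+b\eta^2$.*

For the lower bounds, let $\theta^*\in\Theta$ have $a=0$, $\boldsymbol g\equiv(b,0,\dots,0)^\top$ and $V\equiv1$.

**Proposition 4.** *Let $0<\eta\le1$, $c>0$ and $c\log(1+2/\eta)\le1/10$. Put*

$$\lambda^\dagger(t|x)=e^{bx_1}(1+te^{bx_1}/\eta)^c.$$

*There is a distribution $F_{c,\eta}$ satisfying Assumption F with the following property. If $a$ and $\boldsymbol g$ satisfy $|\log\lambda(t|\boldsymbol X)-\log\lambda^\dagger(t|\boldsymbol X)|\le\rho(t)\le1$ a.s., then the Kullback-Leibler divergence between the distributions of the sample under $\theta^*$ and $(a,\boldsymbol g,F_{c,\eta})$ is at most $Cn\int_0^1\rho^2$.*

**Proof of Theorem 1.** Note that $b\eta_n^2=\{\log(2p)\}^{2/5}q_n$ and $n^{-2/5}\le q_n$. The loss is at most $2C_0b$, so we may assume $\eta_n\le1$. Put

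$$M=\sup_t\|\{H_{\hat\theta}(t|\cdot)-H_0(t|\cdot)\}\mu\|_*/\psi_{\eta_n}(t).$$

By Lemma 2,

$$M\lesssim\Delta_n(\hat\theta)+\Delta_n(\theta_0)+b^{-2}\eta_n^{-9/4}\|\mu_n-\mu\|_*.$$

Condition (7) holds for $\theta_0$ and $\hat\theta$ with $\eta=\eta_n\max\{1,M\}^{4/9}$. Propositions 3 and 1 and the definition of $\hat\theta$ therefore give

$$\begin{aligned}\|\hat{\boldsymbol g}-\boldsymbol g_0\|_{L_2}&\lesssim\|h_{\hat\theta}-h_0\|+b\eta_n^2(1+M)\\&\lesssim Q_n(\theta_0)+n^{-1}+\xi_n+b\eta_n^2\{1+b^{-2}\eta_n^{-9/4}\|\mu_n-\mu\|_*\}.\end{aligned}$$

By Propositions 1 and 2, the expectation is $O(\epsilon_n+b\eta_n^2)$. ∎

**Proof of Theorem 2.** We use the two-point, Assouad and Fano bounds in Chapter 2 of [22]. Below, $c_1>0$ is a sufficiently small constant.

(i) Take $\eta=(nb^4)^{-1/5}\le1$ and $c=c_1\eta^2$. Let

$$a(t)=c\log(1+t/\eta),\qquad g_1(t)=b\Big(1+\frac{ct}{\eta+t}\Big),\qquad g_j=0\quad(j\ge2).$$

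Then $\|a\|_{C^2}\le3c_1$, $\|g_1\|_{C^2}\le b(1+4c_1)$ and $g_1(0)=b$. Hence $(a,\boldsymbol g,F_{c,\eta})\in\Theta$.

The function $a(t)+g_1(t)x_1$ is the first order Taylor polynomial of $\log\lambda^\dagger$ at $x_1=0$. The remainder is at most

$$\rho(t)=Ccb^2\frac{t\eta}{(\eta+t)^2},\qquad\text{and}\qquad n\int_0^1\rho^2\lesssim nc^2b^4\eta=c_1^2.$$

The coefficient functions of this parameter and of $\theta^*$ are at $L_2$ distance of order $bc=c_1q_n$. Proposition 4 and the two-point bound prove (i).

(ii) Keep $V\equiv1$, $a=0$ and $g_1\equiv b$. For such parameters, the divergence is $O(n\|\boldsymbol g-\tilde{\boldsymbol g}\|_{L_2}^2)$ by (15) below and Assumption X.

Let $m=\lceil(nb^2/s^2)^{1/5}\rceil$, noting that $nb^2/s^2\ge1$. For a fixed nonzero $f\in C_c^\infty(0,1)$, consider

$$g_j(t)=c_1\frac b{sm^2}\sum_{k=0}^{m-1}\sigma_{jk}f(mt-k),\qquad2\le j\le s,\quad\sigma_{jk}=\pm1,$$

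with $g_j=0$ for $j>s$. These parameters lie in $\Theta$, and changing one sign gives divergence $O(c_1^2)$. The squared diameter of this hypercube is of order $b^2s^{-1}m^{-4}\asymp s^{3/5}b^{2/5}n^{-4/5}$. Assouad's lemma bounds the squared risk below by the same order. We may project any estimator onto the convex hull of the hypercube, after which its loss is at most the diameter. This gives the first term of $r_n$ for the unsquared risk.

If $p<8s$, the first term dominates the second. Otherwise take $g_j\equiv c_1\{\log(ep/s)/n\}^{1/2}\sigma_j$ for $j\ge2$, where $\sigma\in\{0,1\}^{p-1}$ has $s-1$ ones. These parameters lie in $\Theta$ by Assumption R. There is a set of such $\sigma$ with pairwise Hamming distances $\gtrsim s$ and log cardinality $\gtrsim s\log(ep/s)$ ([15], Lemma 4.10). The divergences are $O(c_1^2s\log(ep/s))$, so Fano's inequality gives the second term. ∎

**Proof of Theorem 3.** By Theorem 1, $\|\hat{\boldsymbol g}-\boldsymbol g_0\|_{L_2}<\tau_n$ with probability tending to one. Since $f\mapsto f^\circ$ is an orthogonal projection, both selection statements follow.

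On the event $\hat S=S$, the recomputed estimator equals the estimator based on $\boldsymbol X_S$ with $p=s=|S|$. Assumptions X and R pass to $\boldsymbol X_S$. Assumption A does too, since the distribution of $T$ on $[0,1]$ given $(\boldsymbol X,T^c)$ depends only on $\boldsymbol X_S$. Theorem 1 with bounded $p$ gives the rate $q_n$. ∎

## 5. Binary covariates and rough baseline hazards

Partial likelihood theory needs neither a continuous covariate nor a smooth baseline hazard. In [9], for example, the baseline hazard is only bounded above and below. The situation is different in the presence of a frailty. The following theorem adapts observations of [16], [18] and [13] to our parameter space.

**Theorem 4.** *Suppose that Assumption A holds, $p=1$, $|X_1|\le1$, $0<b\le1$ and $n\ge2$.*

(i) *If $X_1\in\{0,1\}$, the minimax risk over $\Theta$ is $\gtrsim b$.*

(ii) *If $\|a\|_{C^2}\le C_0$ is weakened to $\sup|a|\le C_0$ in the definition of $\Theta$, the minimax risk is $\gtrsim b/\log n$, whatever the distribution of $X_1$.*

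**Proof.** We compare $\theta^*$ with $(a,g_1,F_{c,\eta})$, where $a(t)=c\log(1+t/\eta)$.

For (i), take $\eta=1$, a small constant $c$, and $g_1(t)=b+c\log\{(1+te^b)/(1+t)\}$. This parameter lies in $\Theta$, and $\lambda=\lambda^\dagger$ at $x_1=0,1$. By Proposition 4 the two distributions coincide, although $\|g_1-b\|_{L_2}\asymp b$.

For (ii), take $\eta=1/n$, $c=c_1/\log n$ and $g_1\equiv b(1+c)$. Then $\sup|a|\le2c_1$, and Proposition 4 applies with $\rho(t)=Ccb\eta/(\eta+t)$. The divergence is $O(c^2)$, and the coefficients differ by $bc$. ∎

## 6. Technical proofs

We repeatedly use Hardy's inequality $\int_0^1(t^{-1}\int_0^tf)^2dt\le4\int_0^1f^2$.

**Proof of Lemma 1.** Assumption F and Markov's inequality give $\mathsf P(1/C_0\le V\le2C_0^2)\ge1/(2C_0)$. Hence $L(u)$ and $-L'(u)=\mathsf EVe^{-uV}$ are bounded away from zero for $u\le e^{2C_0+1}$. Also

$$u^j|L^{(j)}(u)|\le j!,\qquad u^j|L^{(j+1)}(u)|\le j!\,\mathsf EV.$$

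Therefore $\log\{-L'(e^v)/L(e^v)\}$ and each of its derivatives are bounded for $v\le2C_0+1$. To extend $\phi$, multiply this function by a fixed smooth cutoff equal to one for $v\le2C_0$ and to zero for $v\ge2C_0+1$.

For $K=\tilde G^{-1}\circ G$, put $k(v)=\log K(e^v)$ and $\chi(v)=\log K'(e^v)$. Then $k(v)-v$ is bounded and

$$\chi(v)=\phi(v)-\tilde\phi(k(v)),\qquad k'(v)=e^{\chi(v)+v-k(v)}.\tag{8}$$

The bounds follow by induction on the order of the derivative. The case $K=\tilde G^{-1}$ corresponds to $\phi=0$. ∎

**Proof of Lemma 2.** The first inequality follows by taking $R=0$ in the definition of $\|\cdot\|_*$. After multiplication by a cutoff, we can write $\Psi(z)=\int e^{\mathrm i\xi^\top z}\check\Psi(\xi)d\xi$ with $|\check\Psi(\xi)|\lesssim D(1+|\xi|)^{-d-3}$. For $u\in\mathcal U$,

$$Ru+\sum_j\xi_ju_j\in(R+C|\xi|_1)\,\mathcal U.$$

Since $1+R+C|\xi|_1\le(1+R)(1+C|\xi|_1)$, integration over $\xi$ proves the second inequality. For fixed $t$, both $\Lambda(t|x)/t$ and $\boldsymbol g^\top(t)x$ belong to $C\,\mathcal U$. By Lemma 1, $h$ and $H/t$ are smooth functions of them, uniformly in $t$. This gives the last statement. ∎

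**Proof of Lemma 3.** Let $\mathcal A\subset\mathbb R^m$ consist of the vectors $\pm(1+R)^{-2}(\cos Ru(x_k))_k$ and $\pm(1+R)^{-2}(\sin Ru(x_k))_k$, for $u\in\mathcal U$ and $R\ge0$. It contains the origin. By Azuma's inequality, the process $z\mapsto\sum_k\varepsilon_kc_kz_k$ has sub-Gaussian increments for the Euclidean distance.

For such a process, generic chaining and Talagrand's majorizing measure theorem bound the $L_2$ norm of the supremum over $\mathcal A$ by a constant times

$$\mathrm{diam}(\mathcal A)+\mathsf E\sup_{z\in\mathcal A}\sum_k\zeta_kz_k,$$

where the $\zeta_k$ are independent standard normal variables ([24], sections 8.5-8.6). The diameter is at most $2\sqrt m$.

We have $\mathsf E\max_j|\sum_k\zeta_kx_{kj}|\lesssim\{m\log(2p)\}^{1/2}$. The Gaussian contraction inequality gives the same order for the class $\{e^{\beta^\top x}:|\beta|_1\le C_0\}$, and hence for $\mathcal U$ by convexity. If $2^j\le1+R<2^{j+1}$, then $Ru\in2^{j+1}\mathcal U$. A second contraction shows that these $R$ contribute $O(2^{-j}\{m\log(2p)\}^{1/2})$. Summing over $j\ge0$ completes the proof. ∎

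**Proof of Lemma 4.** For (i), we may assume $0<D\le1$. At any point of $J$, use a smooth one-sided kernel of width $\ell\le1/2$, supported in $J$, which reproduces polynomials of degree less than $m$. This gives $\sup_J|f|\lesssim D\ell^{-k-1}+\ell^m$. Take $\ell=D^{1/(m+k+1)}/2$ with $m$ large. For (ii), apply (i) to $f'$ and $f''$ on unit subintervals, after integrating by parts. ∎

**Proof of Proposition 1.** First we bound $|\mathcal N|$. A $C^k$ ball of radius $r$ on a unit interval has uniform $\epsilon$-entropy $O(1+(r/\epsilon)^{1/k})$. Thus $a$ contributes $O(1+\epsilon_n^{-1/2})$, and by Lemma 1, $\phi$ contributes $O((1+\epsilon_n^{-1/3})(1+\log n))$.

For $\boldsymbol g$, choose a support of size $s$ and round each $\|g_j\|_{C^2}$ up to a multiple $d_j$ of $C_0b/s$. There are at most $\exp\{Cs\log(ep/s)\}$ choices, and $\sum_jd_j\le2C_0b$. Covering each component to accuracy of order $\epsilon_n/\sqrt s$ costs at most

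$$C\sum_j\{1+(d_j\sqrt s/\epsilon_n)^{1/2}\}\lesssim s+s^{3/4}(b/\epsilon_n)^{1/2}.$$

Hence $\log|\mathcal N|\lesssim n\epsilon_n^2$.

Next, Lemma 1 gives

$$|h-\tilde h|\lesssim|\lambda-\tilde\lambda|+t^{-1}|\Lambda-\tilde\Lambda|+|\phi(w)-\tilde\phi(w)|,$$

and $w<-\log n$ implies $t\lesssim1/n$. By Hardy's inequality and Assumption X, parameters at distance at most $\epsilon_n$ in (4) satisfy $\|h-\tilde h\|\lesssim\epsilon_n$.

The same bound holds for $\|\cdot\|_n$ on the event $\mathcal E$ that every entry of $n^{-1}\sum_i\boldsymbol X_i\boldsymbol X_i^\top$ is within $4/s$ of its mean, because $\boldsymbol g-\tilde{\boldsymbol g}$ has at most $2s$ nonzero components. Assumption R gives $n/s^2\ge\log(2p)$. Considering $s\le n^{1/4}$ and $s>n^{1/4}$ separately, we also get $n/s^2\ge(\log n)/4$. Thus Hoeffding's inequality yields $\mathsf P(\mathcal E^c)\le2p^2e^{-8n/s^2}\le2/n$.

Let $M_i(t)=N_i(t)-\int_0^tZ_i(r)h_0(r|\boldsymbol X_i)dr$. The $i$th term of (5), minus its value at $h_0$, equals

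$$\int Z_i(h-h_0)^2dt-2\int(h-h_0)dM_i.$$

It is bounded, its mean is of exact order $\|h-h_0\|^2$, and its second moment is $O(\|h-h_0\|^2)$. The summands of $\|h-h_0\|_n^2$ have the same properties. By Bernstein's inequality, with probability at least $1-4e^{-z}$, both averages lie between $1/2$ and $2$ times their means, up to an error $O(\epsilon_n^2+z/n)$, simultaneously on $\mathcal N$.

Comparing $\bar h$ with the net point nearest to $\theta_0$ and integrating over $z$ proves the first claim. The second follows on $\mathcal E$ by approximating $\theta$ with a net point. On $\mathcal E^c$ we take $\xi_n$ to be a constant. ∎

**Proof of Proposition 2.** Put $D_n=\{\log(2p)/n\}^{1/2}=b^2\eta_n^{5/2}$. Symmetrization and Lemma 3, applied for each fixed $x_1\in I$, give $\mathsf E\|\mu_n-\mu\|_*\lesssim D_n$.

By Assumption X, $\mu$ has a density $f\le C_0$ with respect to the distribution of $\boldsymbol X$. The weights $f(\boldsymbol X_i)/\mathsf P(Z_i(t)=1\mid\boldsymbol X_i)$ lie in $[0,C_\omega]$. With these weights, the first measure in (6) is an i.i.d. average with mean $\mu$. By symmetrization and Lemma 3, the minimum of (6) therefore has expectation $O(D_n)$ for each $t$.

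Write $\nu_t=n^{-1}\sum_iZ_i(t)\omega_i(t)\delta_{\boldsymbol X_i}-\mu$. Then

$$\mathbb H_t-H_0(t|\cdot)\mu=\mathbb M_t+\int_0^th_0(r|\cdot)\nu_r\,dr,\qquad\mathbb M_t=\frac1n\sum_i\delta_{\boldsymbol X_i}\int_0^t\omega_i\,dM_i.$$

By Lemma 2, the supremum over $t\le t_0$ of the norm of the last term in the first equation has expectation $O(t_0D_n)$.

The summands of $\mathbb M_t$ are dependent. We use a Poisson version of sequential symmetrization and coupling, following ideas in [17] and [6]. Condition on all $(\boldsymbol X_i,T_i^c)$. For each $i$, take an independent Poisson process of intensity 2 on $[0,1]\times[0,\sup h_0]$, and give its points independent symmetric signs. Let $T_i$ be the first time coordinate of a positive point $(r,z)$ with $z\le h_0(r|\boldsymbol X_i)$, and put $T_i=\infty$ if there is none. This reproduces the distribution of the data.

Put $c_i(r,z)=\omega_i(r)Z_i(r)\mathbf I\{z\le h_0(r|\boldsymbol X_i)\}$. The sum of $c_i$ over the positive points up to time $t_0$ is $\int_0^{t_0}\omega_idN_i$. Given the positive points of all subjects, the corresponding sum over the negative points has mean $\int_0^{t_0}\omega_iZ_ih_0\,dr$. By Jensen's inequality, $\mathsf E\|n\mathbb M_{t_0}\|_*^2$ is at most the expected squared norm of the signed sum of $c_i\delta_{\boldsymbol X_i}$ over all points up to time $t_0$.

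Now condition on the unsigned points and order them in time. Each coefficient is bounded and depends only on earlier signs. The expected number of points is $O(nt_0)$. Lemma 3 and Doob's inequality give

$$\mathsf E\sup_{t\le t_0}\|\mathbb M_t\|_*\lesssim t_0^{1/2}D_n.$$

Replacing $\mu$ with $\mu_n$ costs $O(t\|\mu_n-\mu\|_*)$ by Lemma 2. Summing over $t_0=\min\{2^k\eta_n,1\}$, until this value reaches one, we obtain

$$\mathsf E\Delta_n(\theta_0)\lesssim\sum_{k\ge0}\frac{(2^k\eta_n)^{1/2}D_n}{b^2\eta_n^{9/4}(2^k\eta_n)^{3/4}}=\sum_{k\ge0}2^{-k/4}.\qquad∎$$

**Proof of Proposition 3.** Since $\|\tilde{\boldsymbol g}-\boldsymbol g\|_{L_2}\le2C_0b$, we may assume that $\eta$ is smaller than a suitable constant. Put

$$\alpha=\tilde a-a,\quad\gamma=\tilde{\boldsymbol g}-\boldsymbol g,\quad K=\tilde G^{-1}\circ G,\quad\chi(v)=\log K'(e^v),\quad y=\chi'.$$

By Lemma 1, $y$ and each of its derivatives are bounded. Define the residual

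$$\mathcal D(t,x)=\alpha(t)+\gamma^\top(t)x-\chi(w(t,x)).$$

By (8), $\log\tilde h-\log h=\mathcal D+\tilde\phi(\tilde w)-\tilde\phi(k(w))$. Moreover,

$$|\tilde w-k(w)|=|\log\tilde G^{-1}(\tilde H)-\log\tilde G^{-1}(H)|\lesssim|\tilde H-H|/t.$$

Hardy's inequality gives

$$\|\mathcal D\|\lesssim\|\tilde h-h\|.\tag{9}$$

We will show that $y=O(\eta^2)$ on a long enough interval. Then $\chi(w)$ is almost constant in $x$, and (9) controls $\gamma$.

*Step 1: averages of the residual.* Fix a probability density $\kappa\in C_c^\infty(I)$, and let $\boldsymbol X^\circ$ have distribution $\kappa(x_1)\mu(dx)$. For $v\ge\log\eta$, let $J_v=[v-1,v]$ and $\vartheta\in C_c^\infty(J_v)$. Set

$$\Xi(t,x)=\kappa(x_1)\,\vartheta(w(t,x))\,\partial_tw(t,x).$$

This function vanishes unless $t\asymp e^v$. Writing $\partial_1=\partial/\partial x_1$, we claim that

$$\Big|\int\!\!\int_0^1(\partial_1^j\Xi)\,\mathcal D\,dt\,d\mu\Big|\lesssim b^2\eta^2(\eta e^{-v})^{1/4}\|\vartheta\|_{C^{15}},\qquad j=0,2.\tag{10}$$

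Let $E=\tilde\Lambda-K(\Lambda)$, so that $\partial_tE=\tilde\lambda-\lambda e^{\chi(w)}$. We have the exact identities $E=P_1(\tilde H-H)$ and $\mathcal D=P_2\,\partial_tE$, where

$$P_1=\int_0^1(\tilde G^{-1})'\big((1-r)H+r\tilde H\big)dr,\qquad P_2=\int_0^1\frac{dr}{(1-r)\lambda e^{\chi(w)}+r\tilde\lambda}.$$

After integration by parts in $t$, the integral in (10) becomes

$$\int\big[(\partial_1^j\Xi)P_2P_1(\tilde H-H)\big]_{t=1}d\mu-\int_0^1\!\!\int\partial_t\{(\partial_1^j\Xi)P_2\}\,P_1(\tilde H-H)\,d\mu\,dt.$$

For fixed $t$, both $t(\partial_1^j\Xi)P_2P_1$ and $t^2\partial_t\{(\partial_1^j\Xi)P_2\}P_1$ are smooth functions of the following nine elements of $C\,\mathcal U$:

$$x_1,\quad x^\top\boldsymbol g(t),\quad x^\top\tilde{\boldsymbol g}(t),\quad x^\top\boldsymbol g'(t),\quad x^\top\tilde{\boldsymbol g}'(t),\quad\frac\Lambda t,\quad\frac{\partial_1\Lambda}t,\quad\frac{\partial_1^2\Lambda}t,\quad\frac{\tilde\Lambda}t.$$

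To see this, use $w=\log t+\log(\Lambda/t)$, $\ t\partial_tw=\lambda/(\Lambda/t)$ and $\partial_t\partial_1^i\Lambda=g_1^i(t)\lambda$. At most three derivatives of $\vartheta$ occur. By Lemma 1, the $C^{12}$ norms of these smooth functions are $O(\|\vartheta\|_{C^{15}})$, uniformly in $t$. Lemma 2 and (7) now bound the expression by $C\|\vartheta\|_{C^{15}}\sup_{t\asymp e^v}\psi_\eta(t)/t$. This proves (10).

*Step 2: two differential equations.* Take $j=2$ in (10) and integrate by parts twice in $x_1$. We have

$$\partial_1^2\mathcal D=-y'(w)(\partial_1w)^2-y(w)\,\partial_1^2w.$$

For each $x$, change variables from $t$ to $u=w(t,x)$, with inverse $t(u,x)$. This yields

$$\Big|\int\vartheta\,(A_1y'+A_0y)\,du\Big|\lesssim\eta^2(\eta e^{-v})^{1/4}\|\vartheta\|_{C^{15}},\tag{11}$$

where

$$A_1(u)=b^{-2}\mathsf E\big[(\partial_1w)^2\,\mathbf I\{u\le w(1,\boldsymbol X^\circ)\}\big],\qquad A_0(u)=b^{-2}\mathsf E\big[\partial_1^2w\;\mathbf I\{u\le w(1,\boldsymbol X^\circ)\}\big],$$

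and the derivatives of $w$ are evaluated at $(t(u,\boldsymbol X^\circ),\boldsymbol X^\circ)$.

The quantities $\partial_1w$ and $\partial_1^2w$ are the mean and the variance of $g_1(r)$ under the density $\lambda(r|x)/\Lambda(t|x)$ on $[0,t]$. Thus $A_0,A_1\ge0$. Since $|g_1|\ge b/2$ on $[0,1/(2C_0)]$, the corresponding second moment is $\gtrsim b^2$ for every $t$. Therefore

$$A_0(u)+A_1(u)\gtrsim\mathsf P\{w(1,\boldsymbol X^\circ)\ge u\}.\tag{12}$$

For $u\le-2C_0$ the indicators equal one, and

$$A_1(u)=g_1^2(0)/b^2+O(e^u),\qquad A_0(u)=O(e^{2u}).$$

Put $v_1=\frac45\log\eta$ and $S_v=\sup_{J_v}(|y|+|y'|)$. Since $g_1^2(0)\ge b^2$, (11) implies

$$\Big|\int\vartheta y'\Big|\lesssim\{\eta^2(\eta e^{-v})^{1/4}+e^vS_v\}\|\vartheta\|_{C^{15}},\qquad\log\eta\le v\le v_1.\tag{13}$$

The second equation comes from smoothness at the origin. By Assumption G, $t(u,x)=e^u/\lambda(0|x)+O(e^{2u})$. Hence, at $t=t(u,x)$,

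$$\alpha(t)+\gamma^\top(t)x=d_0(x)+d_1(x)e^u+O(e^{2u})$$

for some bounded functions $d_0,d_1$. The function $\vartheta''+\vartheta'$ is orthogonal to both $1$ and $e^u$, and $\int(\vartheta''+\vartheta')\chi=\int\vartheta(y'-y)$. Applying (10) with $j=0$ and with $\vartheta''+\vartheta'$ in place of $\vartheta$, we obtain

$$\Big|\int\vartheta\,(y'-y)\Big|\lesssim e^{2v}\|\vartheta\|_{C^{17}},\qquad\log\eta\le v\le v_1.\tag{14}$$

*Step 3: the initial value.* Let $\log\eta\le v\le v_1$. By (13) and (14), both $|\int\vartheta y|$ and $|\int\vartheta y'|$ are $O((e^{2v}+e^vS_v)\|\vartheta\|_{C^{17}})$. Lemma 4 (i) gives

$$S_v\lesssim(e^{2v}+e^vS_v)^{0.99}.$$

If $S_v\le e^v$, this yields $S_v\lesssim e^{1.98v}$. Otherwise it yields $S_v\lesssim e^{99v}$. In either case $e^vS_v\lesssim e^{2.98v}$.

Fix a probability density $\vartheta_0\in C_c^\infty(-1,0)$, and put $\bar y(v)=\int\vartheta_0(u-v)y(u)du$. By (13) and (14),

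$$|\bar y(\log\eta)|\lesssim\eta^2,\qquad|\bar y'(v)|\lesssim\eta^2(\eta e^{-v})^{1/4}+e^{2.98v}.$$

Integrating from $\log\eta$ to $v_1$ gives $|\bar y(v_1)|\lesssim\eta^2$. At $v=v_1$, the factor in braces in (13) is $O(\eta^{2.05})$. Lemma 4 (i) then gives $\sup_{J_{v_1}}|y'|\lesssim\eta^2$. Consequently

$$|y(v_1)|\lesssim\eta^2.$$

*Step 4: a maximum principle.* Let $\pi_0>0$ be a small constant to be fixed in Step 5. Choose a quantile $W\in[-2C_0,2C_0]$ such that

$$\mathsf P\{w(1,\boldsymbol X^\circ)\ge W\}\ge\pi_0,\qquad\mathsf P\{w(1,\boldsymbol X^\circ)\le W\}\ge1-\pi_0.$$

By (12), $A_0+A_1\gtrsim1$ on $[v_1,W]$. We claim that $Y=\sup_{[v_1,W]}|y|\lesssim\eta^2$.

Suppose that $Y\ge\eta^2$, and put $\sigma=1/\log(1/\eta)$ and $\ell=\eta^{1/500}$. By Lemma 4 (ii) with $\epsilon=1/2000$, we have $|y'|+|y''|\lesssim Y\eta^{-1/1000}$ on $[v_1,W]$. So $y$ and $y'$ oscillate by at most $CY\eta^{1/1000}$ on each subinterval of length $\ell$. For small $\eta$ this is at most $\sigma Y/6$.

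Let $v^*$ maximize $e^{-\sigma v}|y(v)|$ on $[v_1,W]$. For small $\eta$ we have $\sigma(W-v_1)\le1$, so $|y(v^*)|\ge Y/3$. If $v^*\le v_1+\ell$, then $Y\le6|y(v_1)|$, and the claim follows from Step 3.

Otherwise we may suppose that $y(v^*)>0$, since (11) is unchanged when $y$ is replaced with $-y$. The derivative of $e^{-\sigma v}y(v)$ at $v^*$ is nonnegative, even if $v^*=W$. Hence $y'(v^*)\ge\sigma Y/3$, and

$$\min\{y,y'\}\ge\sigma Y/6\qquad\text{on }[v^*-\ell,v^*].$$

Apply (11) with $v=v^*$ and $\vartheta(u)=\ell^{-1}\vartheta_0((u-v^*)/\ell)$. Because $A_0,A_1\ge0$ and $A_0+A_1\gtrsim1$, we get

$$\sigma Y\lesssim\eta^{2.05}\ell^{-16}=\eta^{2.018}.$$

This proves the claim.

*Step 5: the coefficients.* Put $t_1=e^{2C_0}\eta^{4/5}$, so that $w(t,x)\ge v_1$ for all $x$ and $t\ge t_1$. Let $\boldsymbol X'$ be an independent copy of $\boldsymbol X^\circ$. Let $\Omega$ be the event that $w(1,\boldsymbol X^\circ)\le W$ and $w(1,\boldsymbol X')\le W$. We always have $|w(t,x)-w(t,x')|\le2C_0b$. Hence, on $\Omega$ and for $t\ge t_1$,

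$$|\gamma^\top(t)(\boldsymbol X^\circ-\boldsymbol X')|\le|\mathcal D(t,\boldsymbol X^\circ)|+|\mathcal D(t,\boldsymbol X')|+2C_0bY.$$

The first coordinate of $\boldsymbol X^\circ$ has density $\kappa$ and is independent of the others, which are distributed as $\boldsymbol X_{-1}$. By Assumption X and the Cauchy-Schwarz inequality, for every $\beta\in\mathbb R^p$,

$$\mathsf E\big[\{\beta^\top(\boldsymbol X^\circ-\boldsymbol X')\}^2\mathbf I_\Omega\big]\ge(C^{-1}-C\sqrt{\pi_0})|\beta|^2,$$

where $C$ does not depend on $\pi_0$. Fix $\pi_0$ so that this factor is positive. The distribution of $\boldsymbol X^\circ$ is dominated by a constant times that of $\boldsymbol X$. Therefore

$$\int_{t_1}^1|\gamma(t)|^2dt\lesssim\|\mathcal D\|^2+b^2\eta^4.$$

On $[0,2t_1]$, the function $\gamma$ is within $O(bt_1^2)$ of an affine function in Euclidean norm. The $L_2$ norms of an affine function on $[0,t_1]$ and $[t_1,2t_1]$ are comparable, so

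$$\int_0^{t_1}|\gamma(t)|^2dt\lesssim\int_{t_1}^{2t_1}|\gamma(t)|^2dt+b^2t_1^5.$$

Since $t_1^5\asymp\eta^4$, the proposition follows from (9). ∎

**Proof of Proposition 4.** We use the power variance family of Hougaard [12]. Let

$$G(u)=\eta\big[\{1+(1+c)u/\eta\}^{1/(1+c)}-1\big].$$

Its derivative $\{1+(1+c)u/\eta\}^{-c/(1+c)}$ is completely monotone. Hence $e^{-G}$ is the Laplace transform of a distribution $F_{c,\eta}$ with mean one. The condition on $c$ gives $c<1$ and $G(1)\ge0.9$. Since $1-e^{-V}\le1/4+\mathbf I(V\ge1/4)$, we obtain

$$\mathsf P(V\ge1/4)\ge1-e^{-0.9}-1/4>1/4.$$

Thus Assumption F holds.

We have $(G^{-1})'(u)=(1+u/\eta)^c$. Therefore $\Lambda^\dagger=\int_0^t\lambda^\dagger$ equals $G^{-1}(te^{bx_1})$, and $G'(\Lambda^\dagger)\lambda^\dagger=e^{bx_1}$ is the hazard $h^*$ under $\theta^*$. The hazard under $(a,\boldsymbol g,F_{c,\eta})$ is $h=G'(\Lambda)\lambda$. The function $\log G'(e^v)$ is 1-Lipschitz, and $\lambda\asymp\lambda^\dagger\asymp1$. Hence

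$$|\log h-\log h^*|\lesssim\rho(t)+t^{-1}\int_0^t\rho(r)dr.$$

The covariate and censoring distributions are the same under both parameters, so the divergence is

$$n\,\mathsf E_{\theta^*}\int_0^1Z(t)\Big\{h^*\log\frac{h^*}h-h^*+h\Big\}dt\lesssim n\|\log h-\log h^*\|^2.\tag{15}$$

Formula (15) holds for any two hazards which are bounded above and away from zero. Hardy's inequality completes the proof. ∎

## References

[1] O. O. Aalen, R. J. Cook, K. Røysland, Does Cox analysis of a randomized survival study yield a causal treatment effect?, Lifetime Data Anal. 21 (2015) 579-593.

[2] T. A. Balan, H. Putter, Nonproportional hazards and unobserved heterogeneity in clustered survival data: when can we tell the difference?, Statist. in Medicine 38 (2019) 3405-3420.

[3] A. Bifenzi, H. Jacqmin-Gadda, Built-in selection bias in proportional hazards models with omitted covariates: simulation evidence and alternative approaches, arXiv:2606.19982.

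[4] Z. Cai, Y. Sun, Local linear estimation for time-dependent coefficients in Cox's regression models, Scand. J. Statist. 30 (2003) 93-111.

[5] C. Elbers, G. Ridder, True and spurious duration dependence: the identifiability of the proportional hazard model, Rev. Econ. Stud. 49 (1982) 403-409.

[6] N. Haghtalab, T. Roughgarden, A. Shetty, Smoothed analysis with adaptive adversaries, J. ACM 71 (2024).

[7] M. A. Hernán, The hazards of hazard ratios, Epidemiology 21 (2010) 13-15.

[8] D. A. Hirshberg, S. Wager, Augmented minimax linear estimation, Ann. Statist. 49 (2021) 3206-3227.

[9] T. Honda, W. K. Härdle, Variable selection in Cox regression models with varying coefficients, SFB 649 Discussion Paper 2012-061, Humboldt-Universität zu Berlin, 2012.

[10] T. Honda, R. Yabe, Variable selection and structure identification for varying coefficient Cox models, arXiv:1607.05415.

[11] J. L. Horowitz, Semiparametric estimation of a proportional hazard model with unobserved heterogeneity, Econometrica 67 (1999) 1001-1028.

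[12] P. Hougaard, Survival models for heterogeneous populations derived from stable distributions, Biometrika 73 (1986) 387-396.

[13] H. Ishwaran, Uniform rates of estimation in the semiparametric Weibull mixture model, Ann. Statist. 24 (1996) 1572-1585.

[14] M. R. Kosorok, B. L. Lee, J. P. Fine, Robust inference for univariate proportional hazards frailty regression models, Ann. Statist. 32 (2004) 1448-1491.

[15] P. Massart, Concentration Inequalities and Model Selection, Springer, Berlin, 2007.

[16] B. P. McCall, The identifiability of the mixed proportional hazards model with time-varying coefficients, Econometric Theory 12 (1996) 733-738.

[17] A. Rakhlin, K. Sridharan, A. Tewari, Sequential complexities and uniform martingale laws of large numbers, Probab. Theory Related Fields 161 (2015) 111-153.

[18] G. Ridder, The non-parametric identification of generalized accelerated failure-time models, Rev. Econ. Stud. 57 (1990) 167-181.

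[19] G. Ridder, T. M. Woutersen, The singularity of the information matrix of the mixed proportional hazard model, Econometrica 71 (2003) 1579-1589.

[20] W. Tang, K. He, G. Xu, J. Zhu, Survival analysis via ordinary differential equations, J. Amer. Statist. Assoc. 118 (2023) 2406-2421.

[21] L. Tian, D. Zucker, L. J. Wei, On the Cox model with time-varying regression coefficients, J. Amer. Statist. Assoc. 100 (2005) 172-183.

[22] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[23] J. W. Vaupel, K. G. Manton, E. Stallard, The impact of heterogeneity in individual frailty on the dynamics of mortality, Demography 16 (1979) 439-454.

[24] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[25] J. Yan, J. Huang, Model selection for Cox models with time-varying coefficients, Biometrics 68 (2012) 419-428.
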